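# Contractive nonparametric vector autoregression in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional heteroscedastic autoregressive nonlinear (CHARN) model with $d$ components and $m$ lags, where $d$ may be far larger than the sample size $n$. The mean and the volatility matrix are unknown functions of all lagged values. We assume a row-sum contraction condition on their Lipschitz coefficients, a bounded volatility root with summable rows, and independent innovations with four moments.

The next conditional mean and covariance matrix can then be forecast with squared error $O(L^{-2})$ in every row, where $L=\log\{n/(m\log md)\}$. If the volatility is nondegenerate, the two functions themselves can be estimated consistently, and at the same rate for Gaussian innovations. For bounded $m$, uniform consistency is possible if and only if $\log d=o(n)$. When $d\ge2\log n$ and $m\log d\le n^{1-\eta}$, both rates are of the minimax order $(\log n)^{-2}$.

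The class contains mean functions that no additive model with interactions of order up to $cd$ approximates. Regression with the same functions and an arbitrary design needs exponentially many observations. Our estimator is not computationally efficient.

## 1. Contractive nonparametric vector autoregression in high dimension

A vector autoregression is meant to show how many series act on one another. For financial returns the conditional covariance matrix matters as much as the conditional mean, and there is seldom good reason to prefer one functional form. Härdle, Tsybakov and Yang (1998), HTY below, therefore studied the CHARN model

$$Y_i=f(X_i)+\Sigma^{1/2}(X_i)\xi_i,\qquad X_i=(Y_{i-1}^\top,\dots,Y_{i-m}^\top)^\top\in\mathbb R^{md},$$

with $f$ and $\Sigma$ unknown. They proved asymptotic normality of local linear estimators at the rate $n^{-2/(4+md)}$, which tends to zero only if $md=o(\log n)$. They noted the loss of precision for large $d$ and $m$, and pointed to the additive models of Chen and Tsay (1993).

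Later work on large systems has also imposed structure. Linear models with sparse or nearly sparse coefficients were treated by Basu and Michailidis (2015) and Han et al. (2015), and low-rank ones by Alquier et al. (2020). Closest to our setting are the sparse additive autoregressions of Zhou and Raskutti (2019) and Han et al. (2025). The latter use a row-sum contraction condition to control dependence. Ziemann et al. (2022) bound the risk for general stable systems by the metric entropy of the function class, which for the class below is at least exponential in $d$.

We show that under a row-sum contraction condition no additive structure is needed. With bounded volatility whose root has summable rows, a sample of size $e^{C/\delta}\,m\log(md)$ gives forecasts of all conditional means and covariances with root mean squared error $\delta$. The exponential dependence on $1/\delta$ and the logarithmic dependence on $d$ are each unavoidable.

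The result depends on the fact that an autoregression generates its own design. HTY observed that their theorems carry over to regression, but ours do not. Nor need $f_j(X_i)$ be close to a function of few coordinates of $X_i$. It is, however, always close to a function of few observations from a *longer* past, although by the Markov property that past adds no information to $X_i$. These reduced functions inherit the contraction property. Finitely many low-dimensional moments therefore determine the whole model approximately.

Several ideas are borrowed.

- The contraction condition is of the type introduced by Dobrushin (1970), and we measure dependence by perturbing innovations as in Wu (2005).
- Approximation by functions of few variables under *product* measures is due to Friedgut (1998); see also Austin (2016) and Kelman et al. (2020).
- Holding a few variables at their observed values resembles the determining nodes of Foias and Temam (1984). Our analysis of it uses the coupling of Marton (1996); see Djellout et al. (2004) for contracting chains and Xu and Raginsky (2017) for decoupling by entropy.
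- The estimator is of minimum distance type (Yatracos, 1985). Recovering a process from its marginals has a precedent in Ornstein and Weiss (1990).

Section 2 defines the estimators and Section 3 states the results. Section 4 applies them to large panels of returns. The proofs are in Section 5.

## 2. The estimators

Write $S=(s_{jk})$ for the symmetric positive semidefinite root of $\Sigma=(\sigma_{jk})$. We observe $Y_0,\dots,Y_n$ from the stationary solution of

$$Y_{ij}=f_j(X_i)+\sum_{k=1}^d s_{jk}(X_i)\xi_{ik},\qquad i\in\mathbb Z,\quad 1\le j\le d, \tag{2.1}$$

where $d\ge2$. A *model* $\theta$ consists of $f$, $S$ and the laws $\nu_k$ of $\xi_{ik}$, all unknown. It belongs to one of the classes defined in Section 3.

A pair $u=(i,j)$ is a *node* with time $i$, and $Y_u=Y_{ij}$. For a real function $g$ of finitely many variables, let $\mathrm{Lip}_u(g)$ be its Lipschitz constant in the variable $u$. Put

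$$[g]=\sum_u \mathrm{Lip}_u(g),\qquad b_{jk}=\sup|s_{jk}|+[s_{jk}].$$

Let $\mathrm{cl}_M$ denote clipping to $[-M,M]$. With a small constant $c_0$ fixed in Lemma 5.5, set

$$L=\log\frac{n}{m\log(md)},\quad \Lambda=c_0L,\quad \varepsilon=\frac1\Lambda,\quad N=\lceil e^{3\Lambda}\rceil,\quad T=\lceil m\Lambda^2\rceil,\quad M=\Lambda^2 .$$

If $\Lambda$ is below a large constant $\Lambda_0$, we report mean zero and the identity matrix. From now on $\Lambda\ge\Lambda_0$.

A function $\psi$ of the path is *local* if it depends on at most $N$ nodes with times in $[-T,0]$, and $[\psi]\le1$, $|\psi(0)|\le\Lambda$. Lemma 5.4 constructs a finite set $\mathcal D$ of local functions without reference to the data. The *features* are

$$1,\qquad \mathrm{cl}_M(Y_{0j})\ \ (j\le d),\qquad \mathrm{cl}_1(\psi),\ \mathrm{cl}_M(\psi)\ \ (\psi\in\mathcal D).$$

Let $\Phi$ be the set of products of three features. For $\phi\in\Phi$, let $\bar\phi$ be the average of its time shifts $\phi_i$ over $T\le i\le n/2$. The *fitted model* $\hat\theta$ minimizes

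$$\max_{\phi\in\Phi}|\bar\phi-E_\theta\phi| \tag{2.2}$$

over the class, up to $e^{-\Lambda}$. The moment vectors form a bounded set, so $\hat\theta$ can be chosen from a fixed finite list. Its functions $\hat f$ and $\hat\Sigma$ are our estimators.

The forecasts require one more step. Given a model, a finite set $U$ of nodes with negative times, and $y\in\mathbb R^U$, define the *clamped process* $Y^y$. It is the stationary solution before the first time in $U$, equals $y$ on $U$, and obeys (2.1) at all other nodes. For $g:\mathbb R^{md}\to\mathbb R$ put

$$\Psi g(y)=E\,g(X_0^y),$$

where Lemma 5.3 selects $U$ for each $g$. We regard $\Psi g=\Psi g(Y_U)$ as a function of the past, and define

$$\tilde f_j=\Psi f_j,\qquad \tilde s_{jk}=1\{b_{jk}\ge\varepsilon^3\}\,\Psi s_{jk},\qquad \tilde\Sigma=\tilde S^2. \tag{2.3}$$

The matrix $\tilde S$ is symmetric, so $\tilde\Sigma$ is positive semidefinite. The forecasts $\check f$, $\check\Sigma$ are the functions (2.3) of the fitted model, evaluated on the observed past at time $n+1$.

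## 3. The asymptotic results

Fix known constants $\rho\in(0,1)$ and $B\ge2$. All constants below depend only on them, unless indicated otherwise. We use four assumptions.

**(A1)** The $\xi_{ik}$ are independent, with laws $\nu_k$ of mean 0, variance 1 and fourth moment at most $B^4$.

**(A2)** $[f_j]+\sum_k[s_{jk}]\le\rho$ for every $j$.

**(A3)** $|f_j(0)|+\sum_k\sup|s_{jk}|\le B$ for every $j$.

**(A4)** $\lambda_{\min}\{\Sigma(x)\}\ge B^{-2}$ for every $x$.

Let $\Theta$ be the class given by (A1)–(A3). Let $\Theta_+$ be its subclass satisfying (A4), and $\Theta_G$ the subclass of $\Theta_+$ with standard normal innovations.

Assumption (A1) requires no density. Assumption (A2) is a row-wise Lipschitz counterpart of the growth condition by which HTY exclude explosion; their condition does not imply it. It allows every equation to involve all $md$ lagged values, and one series to drive all the others. Assumption (A3) allows an unbounded mean, but it bounds the volatility and limits contemporaneous dependence.

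**Lemma 3.1.** *Under (A1)–(A3), equation (2.1) has a unique square integrable solution in which $Y_i$ is a fixed function of $(\xi_i,\xi_{i-1},\dots)$. It satisfies $EY_{ij}^4\le C$.*

Let $\pi$ be the law of $X_i$. The risks of a forecast and of an estimator are

$$\mathcal R_F=\max_jE\Big[\{\check f_j-f_j(X_{n+1})\}^2+\sum_k\{\check\sigma_{jk}-\sigma_{jk}(X_{n+1})\}^2\Big],$$

$$\mathcal R_E=\max_jE\int\Big[(\hat f_j-f_j)^2+\sum_k(\hat\sigma_{jk}-\sigma_{jk})^2\Big]d\pi .$$

**Theorem 1.** *Fit the model over $\Theta$. For all $n,m,d$ with $L\ge1$,*

$$\sup_\Theta\mathcal R_F\le CL^{-2}.$$

**Theorem 2.** (i) *Fit the model over $\Theta_+$. Then $\sup_{\Theta_+}\mathcal R_E\to0$ as $L\to\infty$, uniformly in $n,m,d$.*

(ii) *Fit the model over $\Theta_G$. Then $\sup_{\Theta_G}\mathcal R_E\le CL^{-2}$ whenever $L\ge1$.*

We do not determine the rate in (i).

**Theorem 3.** *Let $n\ge n_0$, $m\le n$ and $d\ge2\log n$. For every forecast and every estimator, both $\sup_{\Theta_G}\mathcal R_F$ and $\sup_{\Theta_G}\mathcal R_E$ are at least*

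$$c\Big\{\frac1{(\log n)^2}+\min\Big(1,\frac{\log d}n\Big)\Big\}.$$

*This holds for the mean part and for the volatility part of each risk separately.*

Together the three theorems give the following.

**Corollary.** *Let $n\to\infty$.*

(i) *For bounded $m$, uniformly consistent forecasting over $\Theta$ is possible if and only if $\log d=o(n)$. The same holds for estimation over $\Theta_+$.*

(ii) *Suppose $d\ge2\log n$ and $m\log d\le n^{1-\eta}$ for a fixed $\eta>0$. Then the minimax values of $\mathcal R_F$ over $\Theta$ and of $\mathcal R_E$ over $\Theta_G$ are of exact order $(\log n)^{-2}$.*

For linear models (A2) implies approximate sparsity. The last theorem shows that this does not explain Theorem 2.

**Theorem 4.** *Let $m=1$ and $d\ge d_0$.*

(i) *There is a model in $\Theta_G$ with $\int(f_1-g)^2d\pi\ge c$ for every finite sum $g$ of square integrable functions of at most $cd$ coordinates each.*

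(ii) *There is a design law on $\{-1,1\}^d$ with the following property. In the Gaussian regression $Y_i=f(X_i)+\xi_i$ with $n\le e^{d/8}/2$ independent design points and $f$ satisfying (A2)–(A3), the minimax integrated squared risk for $f_1$ is at least $\rho^2/32$.*

## 4. Application

HTY formulate their results for $v^\top f(x)$ and $v^\top\Sigma(x)s$, the conditional moments of portfolios. For fixed weights with $\sum|v_j|\le1$ and $\sum|s_j|\le1$, Jensen's inequality bounds the mean squared errors of these quantities by $\mathcal R_F$ or $\mathcal R_E$. One fitted model thus serves every portfolio of bounded gross exposure.

Their exchange rate data showed a covariance that is negative when the two lagged returns have opposite signs. For $d=2$ this pattern is produced by $s_{jk}(x)=c_{jk}\tanh x_j\tanh x_k$ with $c_{12}>0$. In a large panel, such terms contribute at most $2\sum_k|c_{jk}|$ to (A2). Volatilities may also respond to a leading currency, or to nonadditive summaries of the whole market. For instance, the dispersion $g(x)=d^{-1}\sum_k|x_k-\bar x|$ has $[g]\le2$ for every $d$. None of these forms has to be specified in advance.

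Assumption (A3) excludes an unobserved contemporaneous shock of fixed size in all series. An observed market factor, as in the capital asset pricing model, can be included. Let the market return $r_i$ follow a scalar model satisfying (A1)–(A4), with innovations independent of those of the assets, and let

$$Y_i=f(r_i,X_i)+S(r_i,X_i)\xi_i .$$

Suppose that (A1), (A3) and (A4) hold, that (A2) holds in the argument $X_i$, and that the Lipschitz constants in $r_i$ sum to at most $\beta$ in each row. Put $\kappa=2\beta/(1-\rho)$. Then $(\kappa r_{i+1},Y_i)$ satisfies (A1)–(A4), with $(1+\rho)/2$ in place of $\rho$ and a larger $B$. For bounded $m$ and $\log d=o(n)$, Theorem 2 gives consistent estimates of every asset's state-dependent response to the market, and of the residual covariance function.

## 5. Proofs

Lemma 5.3 is the main step: it replaces a function of the state by a function of few past observations, without increasing $[\,\cdot\,]$. Lemma 5.4 reduces such functions to a finite list, and Lemma 5.5 controls their empirical moments. Lemmas 5.6 and 5.7 show that these moments determine first the forecasts and then the model. The lower bounds come last. Throughout, $\|\cdot\|$ is the $L_2$ norm.

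Define kernels on nodes as follows. For $u=(i,j)$ and $v=(i-l,k)$ with $1\le l\le m$, let $a(u,v)$ be the sum of the Lipschitz constants of $f_j,s_{j1},\dots,s_{jd}$ in the $k$th variable at lag $l$. For $v=(i,k)$, let $b(u,v)=b_{jk}$. All other entries are zero.

The row sums of $a$ are at most $\rho$. The kernel $b$ is symmetric, with row sums at most $B+1$. Put $G=\sum_{r\ge0}a^r$. One step of $a$ goes back at most $m$ periods, so

$$\sum\{G(u,v): v\text{ is at least }t\text{ periods before }u\}\le C\rho^{t/m},\qquad t\ge0. \tag{5.1}$$

**Lemma 5.1.** *Let $Y,Y'$ be processes with innovations $\xi,\xi'$, where $\xi_i'$ has the innovation law of $\theta$ and is independent of $(X_i,X_i')$. Put $\delta_u=\|Y_u-Y_u'\|$ and $e_v=\|\xi_v-\xi_v'\|$. If both processes obey (2.1) at $u$, then*

$$\delta_u\le(a\delta)_u+(be)_u. \tag{5.2}$$

*If both are stationary solutions and $\psi$ has partial Lipschitz constants $\alpha=(\alpha_u)$, then*

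$$\|\psi(Y)-\psi(Y')\|\le\sum_v(\alpha Gb)_v\,e_v. \tag{5.3}$$

**Proof.** For $u=(i,j)$,

$$Y_u-Y_u'=f_j(X_i)-f_j(X_i')+\sum_k\{s_{jk}(X_i)-s_{jk}(X_i')\}\xi_{ik}'+\sum_ks_{jk}(X_i)(\xi_{ik}-\xi_{ik}').$$

Independence and Minkowski's inequality give (5.2). For bounded $\delta$, iteration gives $\delta\le Gbe$ and hence (5.3). □

**Proof of Lemma 3.1.** By (5.2) with $\xi'=\xi$, the right side of (2.1) is a $\rho$-contraction on processes of the stated form, in the norm $\max_j\|Y_{0j}\|$. If $z$ bounds the $L_4$ norms of one iterate, then $B+\rho z+B^2$ bounds those of the next. Start from zero and apply Fatou's lemma. □

The next lemma is Marton's coupling, in the form we need.

**Lemma 5.2.** *Let $W$ be a discrete function of $(\xi_i)_{i<0}$ with entropy $H(W)$, and let $t\ge1$. On an extended space there is a copy $(\xi_i')_{i<0}$ of the innovations such that each $\xi_i'$ is independent of $(W,(\xi_s,\xi_s')_{s<i})$, and*

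$$\sum_{v\text{ with time in }[-t,-1]}P(\xi_v\ne\xi_v')^2\le H(W)/2.$$

*In particular, $\xi'$ is independent of $W$.*

**Proof.** Before time $-t$ take an independent copy. Order the remaining nodes lexicographically, by time first. For $v=(i,k)$, let $\mu_v$ be the conditional law of $\xi_v$ given $W$ and all earlier $\xi$-variables. The chain rule for mutual information gives $\sum_vE\,\mathrm{KL}(\mu_v,\nu_k)\le H(W)$.

Using fresh independent randomness, generate $\xi_v'$ from $\xi_v$ by a maximal coupling of $\mu_v$ and $\nu_k$. Given $W$ and all earlier variables of both sequences, $\xi_v$ still has law $\mu_v$, so $\xi_v'$ has law $\nu_k$. This proves the independence statements. The inequalities of Pinsker and Jensen give the bound. □

**Lemma 5.3.** *Let $\theta\in\Theta$ and let $g:\mathbb R^{md}\to\mathbb R$ have $[g]<\infty$. There is a set $U$ of at most $Ce^{2\Lambda}$ nodes, with times in $[-T,-1]$, such that*

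$$[\Psi g]\le[g],\qquad\sup|\Psi g|\le\sup|g|,\qquad\|g(X_0)-\Psi g(Y_U)\|\le C\varepsilon[g].$$

**Proof.** The second bound holds for any $U$. For the others we may assume $[g]=1$ and $g(0)=0$. Let $\alpha$ be the vector of partial Lipschitz constants of $g(X_0)$ and put $w=\alpha G$, so that $\sum w_u\le C$. For $\tau\in[e^{-2\Lambda},e^{-\Lambda}]$, to be chosen, let

$$U=\{u:w_u\ge\tau\}.$$

Then $|U|\le Ce^{2\Lambda}$. By (5.1), the times in $U$ are at least $-Cm\Lambda\ge-T$.

*Lipschitz constants.* For $v\in U$, let $h(u,v)$ be the total $a$-weight of paths from $u$ to $v$ that meet $U$ only at their end. Then $h\le G$, and $\sum_vh(u,v)\le1$ because $a$ is substochastic. Drive $Y^y$ and $Y^{y'}$ by the same innovations. Applying (5.2) outside $U$ gives $\|Y_u^y-Y_u^{y'}\|\le\sum_vh(u,v)|y_v-y_v'|$. Hence

$$[\Psi g]\le1,\qquad \mathrm{Lip}_v(\Psi g)\le w_v. \tag{5.4}$$

*Rounding.* For $u\in U$, round $Y_u$ to the nearest multiple $Z_u$ of $\tau/w_u$. Round $g(X_0)$ to the nearest multiple $Z_*$ of $\tau$. Let $W=(Z_U,Z_*)$. An integer variable $J$ has entropy at most $C+\log(1+E|J|)$, by comparison with a two-sided geometric law. Therefore

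$$H(W)\le H:=C\sum_{u\in U}\{1+\log(w_u/\tau)\}+C\log(1/\tau).$$

*Decoupling.* Take $\xi'$ from Lemma 5.2, and let $Y'$ be the process clamped at $y=Z_U$ and driven by $\xi'$. Then $\xi_i'$ is independent of $(X_i,X_i')$, so (5.2) holds outside $U$. On $U$ we have $\delta_u\le\tau/w_u$. Iterating these inequalities gives

$$\|g(X_0)-g(X_0')\|\le\tau|U|+\sum_{u\notin U}w_u(be)_u .$$

Choose $t$ so large that the nodes before time $-t$ contribute at most $\tau$. For the other nodes, $e_v\le2B\,P(\xi_v\ne\xi_v')^{1/4}$. Since $b$ has bounded row and column sums, $\sum_u(be)_u^8\le C\sum_ve_v^8\le CH$ over these nodes. Young's inequality $wz\le\tau z^8+w(w/\tau)^{1/7}$ now yields

$$\|g(X_0)-g(X_0')\|\le\Delta(\tau):=C\tau H+\sum_{u\notin U}w_u(w_u/\tau)^{1/7}.$$

As $\xi'$ is independent of $W$, we have $E\{g(X_0')\mid W\}=\Psi g(Z_U)$. The variable $Z_*$ is a function of $W$, so

$$\|Z_*-\Psi g(Z_U)\|\le\|Z_*-g(X_0')\|\le\tau+\Delta(\tau).$$

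By (5.4), $|\Psi g(Z_U)-\Psi g(Y_U)|\le\tau|U|$. Thus $\|g(X_0)-\Psi g(Y_U)\|\le C\Delta(\tau)$.

*Choice of $\tau$.* Let $\kappa(z)=z^{1/7}$ for $z<1$ and $\kappa(z)=(1+\log z)/z$ for $z\ge1$. Then

$$\Delta(\tau)\le C\Lambda e^{-\Lambda}+C\sum_uw_u\,\kappa(w_u/\tau),\qquad\int_0^\infty\kappa(z)\frac{dz}z=9.$$

The average of the sum over $\log(1/\tau)\in[\Lambda,2\Lambda]$ is at most $9\sum_uw_u/\Lambda$. Some $\tau$ therefore has $\Delta(\tau)\le C\varepsilon$. □

From now on, $\|\cdot\|$ and $\|\cdot\|'$ applied to functions of the path refer to two models $\theta$ and $\theta'$. Primes mark quantities belonging to $\theta'$.

**Lemma 5.4.** *There is a set $\mathcal D$ of local functions with $\log|\mathcal D|\le e^{C\Lambda}\log(md)$ and the following property. For all $\theta,\theta'\in\Theta$ and every local $\psi$, some $\psi_1\in\mathcal D$ defined on the same nodes satisfies*

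$$\|\psi-\psi_1\|+\|\psi-\psi_1\|'\le C\varepsilon .$$

**Proof.** Write each innovation as $Q(V)$, where $Q$ is its quantile function and $V$ is uniform. The binary digits of all these uniform variables are independent fair bits. Flipping the $r$th digit changes the innovation by an amount $\Delta$. With $h=2^{-r}$,

$$E|\Delta|\le2\int_0^{1-h}\{Q(z+h)-Q(z)\}\,dz\le4h^{1/2},\qquad E\Delta^2\le(E|\Delta|)^{2/3}(E\Delta^4)^{1/3}\le C2^{-r/3}.$$

Let $\omega_\iota$ be the norm of the change in $\psi$ when bit $\iota$ is flipped. By (5.3), $\sum_\iota\omega_\iota\le C$.

Expand $\psi$ in Walsh functions, with coefficients $\psi_I$ indexed by finite sets of bits. Then $\sum_{I\ni\iota}\psi_I^2\le\omega_\iota^2$, so bits with $\omega_\iota=0$ can be ignored. Give bit $\iota$ the cost $c_\iota=\log_+\{1/(\Lambda\omega_\iota)\}$, and let $\mathcal I$ be the family of sets of total cost at most $\Lambda$. Then

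$$|\mathcal I|\le e^\Lambda\prod_\iota(1+e^{-c_\iota})\le e^{C\Lambda},\qquad\sum_{I\notin\mathcal I}\psi_I^2\le\frac1\Lambda\sum_\iota c_\iota\omega_\iota^2\le\frac1{\Lambda^2}\sum_\iota\omega_\iota .$$

The family $\mathcal I$ is closed under taking subsets, so it involves at most $e^{C\Lambda}$ bits. The coefficients are bounded by $\Lambda+C$. Rounding them to a grid of mesh $\varepsilon e^{-C\Lambda}$ gives a polynomial within $C\varepsilon$ of $\psi$.

Let $U$ be the ordered list of nodes of $\psi$. Apply this construction to each component of $(Y_U,\psi(Y_U))$, and number the bits involved consecutively. Call the resulting vector of polynomials the *type* of $(\theta,\psi)$. Since $|U|\le N$, there are at most $\exp(e^{C\Lambda})$ types, whatever $m$ and $d$ are.

Suppose $(\theta,\psi)$ and $(\theta_1,\psi_1)$ have the same type. Identifying the numbered bits couples the two vectors so that all corresponding components are within $C\varepsilon$ in $L_2$. As $[\psi_1]\le1$, it follows that $\|\psi(Y_U)-\psi_1(Y_U)\|\le C\varepsilon$.

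For each pair of types that some function has under some pair of models, keep one such function. Let $\mathcal D$ consist of the kept functions, evaluated on all lists of nodes of the appropriate length with times in $[-T,0]$. Each function gives at most $\{(T+1)d\}^N$ members, which proves the bound on $|\mathcal D|$. □

Call $\theta$ and $\theta'$ *matched* if $|E_\theta\phi-E_{\theta'}\phi|\le e^{-\Lambda/2}$ for all $\phi\in\Phi$.

**Lemma 5.5.** *If $c_0$ is small enough, the fitted and the true model are matched with probability at least $1-C\varepsilon^2$.*

**Proof.** After division by $3M^3$, each $\phi\in\Phi$ has $|\phi|\le1$ and $[\phi]\le1$. Let $\omega_{tk}$ be the weight $(\alpha Gb)_v$ of (5.3) for $v=(-t,k)$. By (5.1),

$$\sum_{t,k}\omega_{tk}\le C,\qquad\sum_{t\ge t_0}\sum_k\omega_{tk}\le C\rho^{(t_0-T)/m}.$$

Let $\mathcal F_s=\sigma(\xi_i:i\le s)$. Decompose $\sum_i(\phi_i-E\phi)$ into $D_{-1}$, its conditional expectation given $\mathcal F_{-1}$, and martingale differences $D_s$, $0\le s\le n/2$. Replace $\xi_s$ by an independent copy, and apply Lemma 5.1 conditionally on $\mathcal F_s$ and that copy. This gives

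$$|D_s|\le\sum_{t\ge0}\min\Big\{2,\sum_k\omega_{tk}(|\xi_{sk}|+1)\Big\},\qquad s\ge0.$$

Hence $E(D_s^4\mid\mathcal F_{s-1})\le C$. Bounding the terms with $t<rT$ by 2 and using Markov's inequality for the rest gives $P(|D_s|>3rT\mid\mathcal F_{s-1})\le C\rho^r$ for integers $r\ge1$. The same tail bound holds unconditionally for $D_{-1}$, since (5.3) gives $E|E(\phi_i\mid\mathcal F_{-1})-E\phi|\le C\rho^{(i-T)/m}$.

For $|\lambda|\le c/T$ we obtain $Ee^{\lambda D_{-1}}\le C$ and, by Cauchy–Schwarz,

$$E(e^{\lambda D_s}\mid\mathcal F_{s-1})\le1+\lambda^2E(D_s^2e^{|\lambda D_s|}\mid\mathcal F_{s-1})\le e^{C\lambda^2}.$$

Put $H=\log(2|\Phi|)\le e^{C\Lambda}\log(md)$. Choose $c_0$ so that $TH/n\le e^{-2\Lambda}$; in particular $T\le n/4$. The exponential bound for a maximum gives, in the original scale,

$$E\max_\phi|\bar\phi-E\phi|\le CM^3\big(\sqrt{H/n}+TH/n\big)\le CM^3e^{-\Lambda}.$$

The definition (2.2) and Markov's inequality finish the proof. □

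For vector and matrix functions of the path, write $\|f\|=\max_j\|f_j\|$ and $\|A\|^2=\max_j\sum_k\|A_{jk}\|^2$. Functions of the state are evaluated at $X_0$.

Lemma 5.3 gives $\|\tilde s_{jk}-s_{jk}\|\le C\varepsilon b_{jk}+\min(b_{jk},\varepsilon^3)$. Consequently

$$\|\tilde f-f\|+\|\tilde S-S\|\le C\varepsilon,\qquad\|\tilde\sigma_{jk}-\sigma_{jk}\|\le C\varepsilon(b^2)_{jk}+C\varepsilon^3. \tag{5.5}$$

It also gives $|\tilde f_j(0)|\le C$. So $\tilde f_j$ is local and has a bounded fourth moment under every model.

The norm $\sup|g|+[g]$ is submultiplicative, so it is at most $(b^2)_{jk}$ for both $\sigma_{jk}$ and $\tilde\sigma_{jk}$. Each row of $\tilde S$ has at most $C\Lambda^3$ nonzero entries. Hence a row of any fixed polynomial in $\tilde S$ depends on at most $N/2$ nodes when $\Lambda$ is large.

**Lemma 5.6.** *Let $\theta,\theta'\in\Theta$ be matched, and construct $\tilde f,\tilde\Sigma$ from $\theta$. Then*

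$$\|\tilde f-f'\|'+\|\tilde\Sigma-\Sigma'\|'\le C\varepsilon .$$

**Proof.** We use the following observation twice. Let $V,q,q'$ be functions of the path and $g=q-q'$. Suppose that

$$|E(V-q)g|\le\delta\|g\|+\delta^2,\qquad|E'(V-q')g|\le\delta\|g\|'+\delta^2. \tag{5.6}$$

Suppose also that $E$ and $E'$ differ by at most $\delta^2$ on $(V-q')g$ and on $g^2$. Then $\|g\|'\le\|g\|+\delta$, and

$$\|g\|^2=E(V-q')g-E(V-q)g\le2\delta\|g\|+4\delta^2.$$

Thus $\|g\|'\le5\delta$.

*Means.* By Lemma 5.4 and the fourth moment bound, there is a feature $p_j$, depending only on the past, within $C\varepsilon$ of $\tilde f_j$ in both norms. Choose $p_j'$ likewise for $\tilde f_j'$. Take $V=\mathrm{cl}_M(Y_{0j})$, which is within $C/M=C\varepsilon^2$ of $Y_{0j}$, and take $q=p_j$, $q'=p_j'$. Conditioning on the past and using (5.5) gives (5.6) with $\delta=C\varepsilon$. Matching gives the other hypothesis. We conclude that

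$$\|p_j-f_j\|+\|p_j-f_j'\|'+\|\tilde f_j-f_j'\|'\le C\varepsilon. \tag{5.7}$$

*Covariances.* Put $\gamma=(b^2)_{jk}+(b'^2)_{jk}$. The sum of $\gamma$ over $k$ is bounded, so it suffices to prove

$$\|\tilde\sigma_{jk}-\sigma_{jk}'\|'\le C\varepsilon\gamma^{1/2}. \tag{5.8}$$

The left side is at most $\gamma$, which settles the case $\gamma\le\varepsilon^2$.

Let $\gamma>\varepsilon^2$. The function $\tilde\sigma_{jk}/\gamma$ is local and bounded by 1. So there is a function $q$ of the past, equal to $\gamma$ times a feature, with $|q|\le\gamma$ and within $C\varepsilon\gamma$ of $\tilde\sigma_{jk}$ in both norms. Choose $q'$ likewise for $\tilde\sigma_{jk}'$. By (5.5), $\|q-\sigma_{jk}\|+\|q'-\sigma_{jk}'\|'\le C\varepsilon\gamma$. Take

$$V=\{\mathrm{cl}_M(Y_{0j})-p_j\}\{\mathrm{cl}_M(Y_{0k})-p_k\}.$$

Up to an $L_1$ error $C\varepsilon^2$ from clipping, its conditional mean under $\theta$ is $\sigma_{jk}+(f_j-p_j)(f_k-p_k)$. The product has $L_1$ norm at most $C\varepsilon^2$ by (5.7). The same holds under $\theta'$. As $|g|\le2\gamma$, we obtain (5.6) with $\delta=C\varepsilon\gamma^{1/2}$.

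Finally, $(V-q')g$ and $g^2$ are bounded linear combinations of members of $\Phi$, and $Ce^{-\Lambda/2}\le\varepsilon^4\le\delta^2$. The observation gives (5.8). □

**Proof of Theorem 1.** Replace the innovations up to time $n/2$ by independent copies. The resulting path $Y^*$ has the true law and is independent of $\hat\theta$.

First evaluate the forecast and its target on $Y^*$. When the fitted and true models are matched, Lemma 5.6 with $\theta=\hat\theta$ bounds the conditional risk by $C\varepsilon^2$. Otherwise that risk is at most $C$. By Lemma 5.5 the risk on $Y^*$ is at most $C\varepsilon^2$.

In each row, the vector of forecast errors is $C$-Lipschitz for the maximum norm on the last $Td$ observed nodes. At these nodes $\|Y_u-Y_u^*\|\le C\rho^{n/(4m)}$, by (5.1) and (5.3). Hence

$$\mathcal R_F\le C\varepsilon^2+CTd\,\rho^{n/(2m)}.$$

The last term is at most $C\varepsilon^2$, because $n/m=e^L\log(md)$. For $\Lambda<\Lambda_0$ the risk is bounded, and the claim follows by enlarging $C$. □

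**Lemma 5.7.** *Let $\theta,\theta'\in\Theta$ be matched, and let $Y'$ follow $\theta'$. Suppose there are vectors $\zeta_i$, each with the innovation law of $\theta$ and independent of $(Y_s',\zeta_s)_{s<i}$, such that every component of*

$$Y_i'-\tilde f-\tilde S\zeta_i$$

*has $L_2$ norm at most $\beta$. Here $\tilde f,\tilde S$ come from $\theta$ and are evaluated on the past of $Y'$ at time $i$. Then*

$$\|f-f'\|'+\|\Sigma-\Sigma'\|'\le C(\beta+\varepsilon).$$

**Proof.** Let $Y$ be the solution of model $\theta$ driven by $\zeta$. By (5.5) it satisfies the same approximate recursion, with error $C\varepsilon$. By Lemma 5.3, $[\tilde f_j]+\sum_k[\tilde s_{jk}]\le\rho$. So $D=\sup_u\|Y_u-Y_u'\|$ obeys $D\le\rho D+\beta+C\varepsilon$.

Every function $\psi$ of the path satisfies $\|\psi\|'\le\|\psi\|+D[\psi]$. Apply this to $f_j-\tilde f_j$ and to $\sigma_{jk}-\tilde\sigma_{jk}$. Since $\theta$ is matched with itself, Lemma 5.6 gives

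$$\|f-\tilde f\|'+\|\Sigma-\tilde\Sigma\|'\le C(D+\varepsilon).$$

Lemma 5.6 for the pair $\theta,\theta'$ completes the proof. □

**Proof of Theorem 2.** Let $\theta$ be the fitted and $\theta'$ the true model. The loss is bounded, so by Lemma 5.5 we may assume that they are matched. It remains to construct $\zeta$ for Lemma 5.7.

(ii) Take a measurable polar decomposition $S'^{-1}\tilde S=PO$, with $P$ positive semidefinite and $O$ orthogonal. Then $S'P^2=\tilde\Sigma S'^{-1}$, so

$$\tilde S-S'O=S'(P-I)O=(\tilde\Sigma-\Sigma')S'^{-1}(P+I)^{-1}O .$$

The factor to the right of $\tilde\Sigma-\Sigma'$ has operator norm at most $B$. Lemma 5.6 gives $\|\tilde S-S'O\|'\le C\varepsilon$. Since $O$ depends only on the past, $\zeta_i=O_i^\top\xi_i'$ is standard normal and independent of the past. Lemma 5.7 applies with $\beta=C\varepsilon$.

(i) Fix $\delta>0$. Below, $o(1)$ refers to $\Lambda\to\infty$ with $\delta$ fixed, and is uniform in everything else. Choose polynomials $q$ and $r$ within $\delta$ of $z^{1/2}$ and $z^{-1/2}$, respectively, on $[B^{-2},B^2]$.

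Left multiplication by $\tilde\Sigma$ is bounded for our matrix norm, because its entries are dominated by those of $b^2$. Right multiplication by $\Sigma'$ is bounded, because its operator norm is. Telescoping powers and using Lemma 5.6, we get

$$\|q(\tilde\Sigma)-S'\|'\le\delta+o(1),\qquad\|r(\tilde\Sigma)-S'^{-1}\|'\le\delta+o(1). \tag{5.9}$$

The same bounds hold without primes.

*The root.* Put $A=\tilde S-q(\tilde\Sigma)$. By (5.5) and (5.9), $\|A\|\le\delta+o(1)$. For a constant $C_\delta$, each $A_{jk}/C_\delta$ is local and bounded by 1. Lemma 5.4 and matching give $\|A_{jk}\|'\le\|A_{jk}\|+o(1)$. Since $\sum_k\sup|A_{jk}|\le C_\delta$, summing the differences of squares gives $\|A\|'\le\delta+o(1)$. Hence $\|\tilde S-S'\|'\le2\delta+o(1)$.

*The innovation laws.* Consider

$$Z=\sum_kr(\tilde\Sigma)_{jk}\,\mathrm{cl}_{\sqrt\Lambda}(Y_{0k}-\tilde f_k).$$

Under either model, removing the clipping and replacing $\tilde f$ by that model's mean changes $Z$ by $o(1)$ in $L_2$. By (5.9), $Z$ is then within $C\delta+o(1)$ of that model's $j$th innovation.

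For any 1-Lipschitz $h$ with $h(0)=0$, the function $h(Z)/(C_\delta\sqrt\Lambda)$ is local and bounded by 1. Lemma 5.4 and matching give $|Eh(Z)-E'h(Z)|\le C_\delta\sqrt\Lambda\,\varepsilon=o(1)$. Thus the Wasserstein distance satisfies $W_1(\nu_j,\nu_j')\le C\delta+o(1)$. The fourth moment bound gives $W_2\le CW_1^{1/3}$.

Generate $\zeta_{ij}$ from $\xi_{ij}'$ by optimal couplings, independently across nodes. Lemma 5.7 applies with $\beta\le C\delta^{1/3}+o(1)$ for $\delta\le1$. Let $\Lambda\to\infty$ and then $\delta\to0$. □

**Proof of Theorem 3.** Let components $2,\dots,d$ be pure Gaussian noise $Z_i$. For $F$ with $|F|\le1/2$ and $[F]\le\rho$, let either

$$Y_{i1}=F(Z_{i-1})+\xi_{i1}\qquad\text{or}\qquad Y_{i1}=\{1+F(Z_{i-1})\}\xi_{i1}.$$

Both models belong to $\Theta_G$. In the second, clipping an estimate of $\sigma_{11}$ to $[1/4,9/4]$ and taking its root estimates $1+F$ with no larger error.

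In either risk, $F$ is evaluated at a Gaussian vector independent of all other available variables. Those variables involve $F$ through at most $n+1+m\le3n$ responses. It suffices to bound the risk of estimating $F$ from $3n$ independent input–response pairs.

*The term in $\log d$.* Take $F(z)=\alpha\,\mathrm{cl}_1(z_k)$ with $k$ unknown. These $d-1$ functions are at mutual $L_2$ distance at least $c\alpha$. The divergence from $F=0$ is at most $C\alpha^2$ per pair. Fano's inequality with $\alpha^2=c\min\{1,(\log d)/n\}$ gives the bound.

*The term in $\log n$.* We use $K=\lceil\log_2(6n)\rceil$ inputs; for large $n$, $16\le K\le d-1$. Partition $\mathbb R^K$ by random balls, in the manner of Andoni and Indyk (2006). Take a homogeneous Poisson process of centres in $\mathbb R^K$ with arrival times in $[0,\infty)$. Assign each point to the earliest centre within $\ell_1$ distance $K/8$.

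The unit $\ell_1$ ball around a given point lies in one cell if the first ball meeting it contains it. This has probability

$$\{(K/8-1)/(K/8+1)\}^K\ge e^{-32}.$$

Fix a partition for which such points have Gaussian measure at least $e^{-32}$. Every cell has Gaussian measure at most

$$e^{K/2}\sup_zEe^{-4|Z-z|_1}\le\{e^{1/2}/(2\sqrt{2\pi})\}^K\le2^{-K}.$$

Give the cells independent random signs, and on a cell $Q$ put

$$F(z)=\pm\frac{\rho}{2K}\min\{1,\mathrm{dist}_1(z,Q^c)\}.$$

This function is $\rho/K$-Lipschitz for $\ell_1$, so $[F]\le\rho$. Given the evaluation point, its cell contains no sample input with probability at least $1-3n2^{-K}\ge1/2$. In that case its sign is independent of the data. The Bayes risk is at least $e^{-32}\rho^2/(8K^2)$. □

**Proof of Theorem 4.** (i) We use sparse parity constraints that cannot be detected from few coordinates, as in Schoenebeck (2008). Let $A$ be a large integer and $K=\lfloor(d-2)/(A+1)\rfloor$. Draw a list $\mathcal E$ of $AK$ independent uniform four-element subsets of $\{1,\dots,K\}$, and put $\chi_e(s)=\prod_{k\in e}s_k$. For large $K$, two properties hold together with positive probability.

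(a) Any $c_1K$ or fewer members of $\mathcal E$ are linearly independent modulo 2, where $c_1=1/(16e^3A)$. Indeed, $t$ members with sum zero cover at most $2t$ points. The probability that such members exist is at most

$$\binom{AK}t\binom K{2t}(2t/K)^{4t}\le(4e^3At/K)^t\le4^{-t},\qquad t\le c_1K,$$

and these bounds sum to at most $1/3$.

(b) $(AK)^{-1}\sum_e\chi_e(s)\ge-3/\sqrt A$ for all $s\in[-1,1]^K$. For a sign vector $s$, comparison with sampling with replacement gives $E\chi_e(s)\ge-12/K$. Hoeffding's inequality and a union bound show that (b) fails for some sign vector with probability at most $2^Ke^{-2K}$. Multilinearity extends it to the cube.

Fix such a list and take $S=I$. The state has one component $y_e$ for each $e\in\mathcal E$, components $h,z_1,\dots,z_K$, and component 1. All means are zero except

$$f_e=\frac\rho5\,\mathrm{cl}_1(h)\prod_{k\in e}\mathrm{cl}_1(z_k),\qquad f_1=\frac\rho2\{\Gamma(y)-\Gamma(-y)\},$$

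where $\Gamma(y)=\max_{s\in\{-1,1\}^K}(AK)^{-1}\sum_ey_e\chi_e(s)$. Since $[\Gamma]\le1$, this model is in $\Theta_G$.

Let $h,z$ be the values at time $-2$, let $y$ be the values at time $-1$, and put $\varsigma=\operatorname{sign}h$. Choosing $s=\operatorname{sign}z$ gives $E\Gamma(\varsigma y)\ge\rho\mu^5/5$, where $\mu=E|\mathrm{cl}_1(h)|$. By (b), the means contribute at most $1/\sqrt A$ to $\Gamma(-\varsigma y)$. By the bound for a maximum of $2^K$ normal variables, the noise contributes at most $2/\sqrt A$ in expectation. For large $A$, therefore,

$$E\,\varsigma f_1(X_0)=\frac\rho2E\{\Gamma(\varsigma y)-\Gamma(-\varsigma y)\}\ge c .$$

Let $J$ be a set of at most $c_1K$ components. By (a), some sign vector $s$ has $\chi_e(s)=-1$ for all $e$ in $J$. Replacing $(h,z)$ by $(-h,s_1z_1,\dots,s_Kz_K)$ preserves the law of the innovations. It leaves the components of $X_0$ in $J$ unchanged and reverses $\varsigma$. Hence $E\,\varsigma g(X_0)=0$ for every sum $g$ of functions of such sets, and Cauchy–Schwarz gives $\|f_1-g\|\ge c$.

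(ii) By the Gilbert–Varshamov bound there are at least $e^{d/8}$ points of $\{-1,1\}^d$ at mutual $\ell_1$ distance at least $d/2$. Let the design be uniform on them. With independent random signs, put

$$f_1(x)=\rho\sum_z\pm\,(1/4-|x-z|_1/d)_+,$$

where $z$ runs over these points, and let the other means vanish. The summands are nonzero on disjoint sets, so $[f_1]\le\rho$. At least half of the points are not sampled, and at each of them $f_1=\pm\rho/4$ independently of the data. The Bayes risk is at least $\rho^2/32$. □

## References

Alquier, P., Bertin, K., Doukhan, P., Garnier, R., 2020. High-dimensional VAR with low-rank transition. Statist. Comput. 30, 1139–1153.

Andoni, A., Indyk, P., 2006. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. Proc. 47th IEEE FOCS, 459–468.

Austin, T., 2016. On the failure of concentration for the $\ell^\infty$-ball. Israel J. Math. 211, 221–238.

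Basu, S., Michailidis, G., 2015. Regularized estimation in sparse high-dimensional time series models. Ann. Statist. 43, 1535–1567.

Chen, R., Tsay, R.S., 1993. Nonlinear additive ARX models. J. Amer. Statist. Assoc. 88, 955–967.

Djellout, H., Guillin, A., Wu, L., 2004. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. Ann. Probab. 32, 2702–2732.

Dobrushin, R.L., 1970. Prescribing a system of random variables by conditional distributions. Theory Probab. Appl. 15, 458–486.

Foias, C., Temam, R., 1984. Determination of the solutions of the Navier–Stokes equations by a set of nodal values. Math. Comp. 43, 117–133.

Friedgut, E., 1998. Boolean functions with low average sensitivity depend on few coordinates. Combinatorica 18, 27–35.

Han, F., Lu, H., Liu, H., 2015. A direct estimation of high dimensional stationary vector autoregressions. J. Mach. Learn. Res. 16, 3115–3150.

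Han, Y., Chen, L., Wu, W.B., 2025. Estimation of high-dimensional nonlinear vector autoregressive models. Preprint.

Härdle, W., Tsybakov, A., Yang, L., 1998. Nonparametric vector autoregression. J. Statist. Plann. Inference 68, 221–245.

Kelman, E., Kindler, G., Lifshitz, N., Minzer, D., Safra, M., 2020. Towards a proof of the Fourier–entropy conjecture? Geom. Funct. Anal. 30, 1097–1138.

Marton, K., 1996. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. Ann. Probab. 24, 857–866.

Ornstein, D.S., Weiss, B., 1990. How sampling reveals a process. Ann. Probab. 18, 905–930.

Schoenebeck, G., 2008. Linear level Lasserre lower bounds for certain $k$-CSPs. Proc. 49th IEEE FOCS, 593–602.

Wu, W.B., 2005. Nonlinear system theory: another look at dependence. Proc. Natl. Acad. Sci. USA 102, 14150–14154.

Xu, A., Raginsky, M., 2017. Information-theoretic analysis of generalization capability of learning algorithms. Adv. Neural Inf. Process. Syst. 30.

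Yatracos, Y.G., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13, 768–774.

Zhou, H.H., Raskutti, G., 2019. Non-parametric sparse additive auto-regressive network models. IEEE Trans. Inform. Theory 65, 1473–1492.

Ziemann, I., Sandberg, H., Matni, N., 2022. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311.
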